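# PROPER HIERARCHICAL BAYES MINIMAX ESTIMATION OF A MULTIVARIATE NORMAL MEAN: THE ROLE OF THE SUBJECTIVE HYPERPRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert showed that a hierarchical Bayes estimator of a $p$-variate normal mean is minimax, whatever the second stage prior $\nu$ on the location of the means, if the prior density of the variance hyperparameter $\xi$ is nondecreasing and the quadratic loss is matched to the model. Such a prior is never proper. We study what happens when the density is allowed to decrease.

We first prove that *every* probability distribution $\nu$ is the marginal of a *proper* second stage prior whose Bayes estimator is minimax and admissible. This holds for the matched loss when $p\ge5$, and for other quadratic losses under a trace condition. The prior on $\xi$ is adapted to $\nu$ and may depend on the location.

We then take the two hyperparameters to be independent and the loss to be matched. Let $\nu$ be carried by a hyperplane, as in exchangeable and regression models. Then some proper prior on $\xi$ with a regular (power-like) tail yields a minimax estimator if and only if $p\ge5$ and
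$$\int_1^\infty r^{p+1}\sup_{|y|\ge r}\nu\{|\mu-y|\le1\}\,dr<\infty .$$
A $t$ prior on a common mean passes this test exactly when it has more than $p+1$ degrees of freedom.

Finally, for the matched loss and $1\le\ell\le p-3$, the prior $\xi^{-b}$, $b>0$, gives minimaxity for the uniform distribution on every compact convex set of dimension $\ell$ if and only if $b\le(p-\ell-2)/2$.

*Key Words and Phrases:* Hierarchical Bayes estimation; Proper Bayes minimax estimators; Multiple shrinkage; Superharmonic functions; Convex sets.

*AMS Subject Classification:* Primary 62C20; secondary 62F15, 62C15.

## 1. INTRODUCTION

Let $X\sim\mathcal N_p(\theta,\Sigma)$, and let $\theta$ be estimated under the loss $(\theta-\delta)^tQ(\theta-\delta)$, where $\Sigma$ and $Q$ are known and positive definite. The minimax risk is $\operatorname{tr}(Q\Sigma)$. We study the posterior mean $\delta^{HB}$ under the two stage prior
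$$\theta\mid\mu,\xi\sim\mathcal N_p(\mu,\ \xi C-\Sigma),\qquad(\mu,\xi)\sim P.\tag{1.1}$$
Here $\xi\ge1$, and $C$ is a given matrix with $C-\Sigma$ nonnegative definite. The loss enters our conditions through
$$d=\frac{\operatorname{tr}(\Sigma Q\Sigma C^{-1})}{\operatorname{ch}_{\max}(\Sigma Q\Sigma C^{-1})}\le p,\tag{1.2}$$
where $\operatorname{ch}_{\max}$ is the largest eigenvalue. Call the loss *matched* if $d=p$, that is, if $Q\propto\Sigma^{-1}C\Sigma^{-1}$.

Write $P=\nu(d\mu)\,\pi(\xi|\mu)\,d\xi$. Berger and Robert (1990, Proposition 4.1 and Theorem 4.2) proved that, for the matched loss, $\delta^{HB}$ is minimax for essentially any $\nu$ if each $\pi(\cdot|\mu)$ is nondecreasing. A nondecreasing density cannot be normalized, so their priors are all improper. They also showed that their superharmonicity condition fails for decreasing densities, and noted that for other losses it admits only inadmissible estimators. This leaves open which subjective opinions $\nu$ can be combined with a proper prior without losing minimaxity.

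**Example 1 (exchangeable means).** Let $\Sigma=C=\sigma^2I_p$, $Q=I_p$ and $\mu=\beta\mathbf 1$. Given $(\beta,\xi)$, the $\theta_i$ are then i.i.d. $\mathcal N(\beta,\sigma^2(\xi-1))$. An opinion about $\beta$ might be expressed by a normal distribution, a $t$ distribution, or a uniform distribution on an interval. All three give minimax estimators when $\xi$ has a flat prior. They behave quite differently when the prior of $\xi$ decreases. □

**Example 2 (several targets).** If $\nu$ has finite support, $\delta^{HB}$ is a multiple shrinkage estimator in the sense of George (1986). Bhagwat, Strawderman and George (2026) recently constructed proper Bayes minimax estimators of this kind, for $\Sigma=Q=I_p$ and $p\ge5$. They rescale the prior of $\xi$ by a factor that grows with the squared diameter of the set of targets. Their condition therefore does not reach any $\nu$ of unbounded support, such as the normal prior of Example 1. □

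We obtain three results.

(i) If $2d>p+4$, which for the matched loss means $p\ge5$, then for **every** probability measure $\nu$ there are proper densities $\pi(\xi|\mu)$ making $\delta^{HB}$ minimax and admissible (Theorem 3.3). Thus $\nu$ remains an arbitrary distribution, while monotonicity and the matching of the loss are both dropped. The price is that $\pi(\xi|\mu)$ is chosen after $\nu$.

(ii) If $\mu$ and $\xi$ must be independent, a tail condition on $\nu$ suffices. For the matched loss, $\nu$ on a hyperplane, and priors on $\xi$ with regular tails, this condition is also necessary (Theorems 4.1–4.3). Necessity refers here to minimaxity itself, and not to the sign of an estimator of risk.

(iii) For the matched loss and $\nu$ uniform on a compact convex set of dimension $\ell\le p-3$, the power priors of Strawderman (1971) can be used without rescaling, however large the set. We find the exact range of exponents (Theorem 4.4).

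The priors in (i) and (ii) involve a level $L$ that must be sufficiently large, and we give no numerical bound for it. The priors in (iii) are explicit.

Section 2 sets up the priors and the risk formula. Section 3 gives a general sufficient condition and deduces (i). Section 4 treats independent hyperparameters. One technical lemma is proved in the Appendix.

For a single target, proper Bayes minimax estimators go back to Strawderman (1971), and to Berger (1976, 1980) for general quadratic loss. We use the risk identity of Stein (1981). The use of bounds on the logarithmic derivative of the mixing density follows Fourdrinier, Strawderman and Wells (1998). The proof of Theorem 3.1 separates an inner region, where the marginal is superharmonic, from an outer region, where its square root is. That device appears in Bhagwat, Strawderman and George (2026), the closest earlier work. The additional difficulty here is that the outer region itself contains targets. Related work includes Berger and Chen (1987) on empirical Bayes estimators with subjective hyperpriors, Berger and Strawderman (1996) on admissibility, and Bock (1982) and Kuriki and Takemura (2000) on James–Stein type shrinkage toward convex sets.

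## 2. THE ESTIMATOR AND THE SECOND STAGE PRIOR

### 2.1 THE UNBIASED ESTIMATOR OF RISK

Multiplying $X$, $\theta$ and $\mu$ by $C^{-1/2}$, and the loss by a constant, we may assume that $C=I_p$ and that $M=\Sigma Q\Sigma$ has largest eigenvalue 1. Then $d=\operatorname{tr}M$, and the matched loss has $M=I_p$. Norms $|\cdot|$ and closed balls $B(y,r)$ refer to these coordinates.

Let $\phi_\xi$ be the $\mathcal N_p(0,\xi I_p)$ density. Write $\nabla^2$ for the Hessian, $\Delta$ for the Laplacian, and $\Delta_M=\operatorname{tr}(M\nabla^2)$. The letter $K$ denotes positive constants that may change from line to line, and $f\asymp g$ means $K^{-1}g\le f\le Kg$.

**LEMMA 2.1.** *Suppose $0<\int\xi^{-p/2}dP<\infty$, and let $m(x)=\int\phi_\xi(x-\mu)\,dP$. Then $\delta^{HB}(x)=x+\Sigma\nabla\log m(x)$, the functions $|\log m|$, $|\nabla\log m|^2$ and $\|\nabla^2m\|/m$ are $O(1+|x|^2)$, and*
$$R(\theta,\delta^{HB})-\operatorname{tr}(Q\Sigma)=E_\theta S(X),\qquad S=\frac{2\Delta_Mm}{m}-(\nabla\log m)^tM(\nabla\log m).\tag{2.1}$$

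*Proof.* The marginal $m$ is smooth and bounded, and the formula for the posterior mean is standard. Restricting $P$ to a bounded set gives $m(x)\ge K^{-1}e^{-|x|^2}$. Put $W=|x-\mu|^2/\xi$. Then $E[e^{W/2}|x]=K/m(x)$, so Jensen's inequality gives $E[W|x]=O(1+|x|^2)$. Since $\xi\ge1$, we have $|\nabla\log m|^2\le E[W|x]$ and $\|\nabla^2m\|/m\le1+E[W|x]$. These bounds justify Stein's integration by parts, which yields (2.1). □

Thus $\delta^{HB}$ is minimax if and only if $E_\theta S(X)\le0$ for all $\theta$.

### 2.2 THE PRIOR DISTRIBUTION OF $\xi$

For a positive, locally absolutely continuous $f$ on $[1,\infty)$, put $\eta_f(\xi)=\xi f'(\xi)/f(\xi)$. Given $0<b_1\le b_2<\infty$, write $\pi\in\mathcal P(b_1,b_2)$ if
$$-b_2\le\eta_\pi\le-b_1\quad\text{a.e.}$$
We call such a $\pi$ *regular*. It decreases to zero. A measure $\Pi$ on $[1,\infty)$ has *regular tail* $\pi$ if it is finite on bounded sets and has density $\pi$ on some half line. Inverse gamma and beta prime priors on $\xi-1$, and half-$t$ priors on $\sqrt{\xi-1}$, all have regular tails.

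For regular $\pi$ and $L>1$, define
$$c=\frac{p-d}2,\qquad\pi_L(\xi)=\begin{cases}(\xi/L)^c\,\pi(L),&1\le\xi\le L,\\ \pi(\xi),&\xi>L.\end{cases}\tag{2.2}$$
For the matched loss, $\pi_L$ is flat up to $L$ and decreases afterwards.

### 2.3 FORMULAE FOR SCALE MIXTURES

Assume $p\ge3$. For a measure $\Pi$ on $[1,\infty)$, let
$$J_j(v)=\int\xi^{-j}\phi_\xi(v)\,\Pi(d\xi).$$
This is a decreasing function of $|v|$, and we also write it as $J_j(|v|)$. Clearly
$$\nabla J_j=-vJ_{j+1},\qquad\nabla^2J_0=vv^tJ_2-J_1I_p.\tag{2.3}$$
We have $2\,\partial\phi_\xi/\partial\xi=(|v|^2/\xi^2-p/\xi)\phi_\xi$. If $f$ and $\eta_f$ are bounded and $t\ge1$, integration by parts therefore gives
$$\int_t^\infty\Big(\frac{|v|^2}{\xi^2}-\frac p\xi\Big)\phi_\xi(v)f\,d\xi=-2\phi_t(v)f(t)-2\int_t^\infty\frac{\eta_f}{\xi}\phi_\xi(v)f\,d\xi,\tag{2.4}$$
$$\int_t^\infty\frac{|v|^2}{\xi}\phi_\xi(v)f\,d\xi=-2t\phi_t(v)f(t)+\int_t^\infty(p-2-2\eta_f)\phi_\xi(v)f\,d\xi.\tag{2.5}$$

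Suppose next that $-b_2\le\eta_f\le c$, where $0\le c<p/2-1$. Then $f(sr^2)/f(r^2)$ lies between $s^c$ and $s^{-b_2}$. The substitution $\xi=sr^2$ shows that, for fixed $j\ge0$ and $\kappa>0$,
$$\int_1^\infty\xi^{-p/2-j}e^{-\kappa r^2/\xi}f(\xi)\,d\xi\asymp r^{2-p-2j}f(r^2),\qquad r\ge1.\tag{2.6}$$
It also shows that the range $\xi\le r$ contributes a fraction $o(1)$ of this integral as $r\to\infty$. Both statements are uniform in $f$, because $s^{-p/2-j}e^{-\kappa/s}\max(s^c,s^{-b_2})$ is integrable on $(0,\infty)$.

## 3. MINIMAXITY OF $\delta^{HB}$

### 3.1 A SUFFICIENT CONDITION

For a probability measure $\rho(d\mu,dt)$ on $\mathbb R^p\times[1,\infty)$, consider the second stage prior
$$P(d\mu,d\xi)=\pi_L(\xi)\,\rho(d\mu\times[1,\xi])\,d\xi.\tag{3.1}$$
The factor $\rho(d\mu\times[1,\xi])$ is nondecreasing in $\xi$. So for the matched loss, (3.1) is a prior of the Berger–Robert type tapered off beyond $L$. When $t\equiv1$ under $\rho$, the hyperparameters $\mu$ and $\xi$ are independent.

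**THEOREM 3.1.** *Let $\pi\in\mathcal P(b_1,b_2)$, where*
$$\gamma\equiv2d-p-2-(4b_2-2b_1)>0.\tag{3.2}$$
*Let $\mathcal R$ be a tight family of probability measures on $\mathbb R^p\times[1,\infty)$ such that, for some $A<\infty$,*
$$\rho\{|\mu-y|\le1,\ t\le|y|^2\}\le A|y|^{-p}\pi(|y|^2)\qquad\text{for all }|y|\ge1,\ \rho\in\mathcal R.\tag{3.3}$$
*Then there is an $L_0$ such that, for all $L\ge L_0$ and $\rho\in\mathcal R$, the prior (3.1) gives $S(x)<0$ for every $x$. In particular, $\delta^{HB}$ is minimax.*

Condition (3.2) implies $p\ge3$ and $c<(p-2)/4$, so Section 2.3 applies with $f=\pi_L$. Take $\Pi(d\xi)=\pi_L(\xi)d\xi$, and put
$$F_t(v)=\int_t^\infty\phi_\xi(v)\pi_L(\xi)\,d\xi,\qquad D(v)=2(c+b_2)\int_L^\infty\xi^{-1}\phi_\xi(v)\pi(\xi)\,d\xi.$$
Then $m(x)=\int F_t(x-\mu)\,d\rho$ and $F_1=J_0$. The function $c-\eta_{\pi_L}$ vanishes below $L$ and is at most $c+b_2$ above $L$. Using $v^tMv\le|v|^2$, $d=p-2c$ and (2.4), we get
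$$\Delta_MF_t(v)\le\int_t^\infty\Big(\frac{|v|^2}{\xi^2}-\frac d\xi\Big)\phi_\xi(v)\pi_L\,d\xi\le D(v)-2\phi_t(v)\pi_L(t).\tag{3.4}$$

The next lemma, proved in the Appendix, compares $m$ with the single target marginal $J_0$. Its third assertion is one-sided, which is all that we need.

**LEMMA 3.2.** *Under the assumptions of Theorem 3.1, put $r=|x|$ and $U=r^{2-p}\pi_L(r^2)$. As $\min(r,L)\to\infty$, uniformly in $\rho\in\mathcal R$,*
$$m(x)=J_0(x)+o(U),\qquad\nabla m(x)=\nabla J_0(x)+o(U/r),$$
$$\Delta_Mm(x)\le\Delta_MJ_0(x)+o(U/r^2).$$

*Proof of Theorem 3.1.* **The outer region.** Let $\min(r,L)\to\infty$. By (2.6), $J_j(x)\asymp Ur^{-2j}$. Lemma 3.2 therefore gives
$$S(x)\le S_0(x)+o(r^{-2}),$$
where $S_0$ is the expression in (2.1) with $J_0$ in place of $m$. Put $T=J_1(x)/J_0(x)\asymp r^{-2}$ and $s=x^tMx/r^2\in[0,1]$. By (2.3),
$$\frac{S_0}{T}=s\Big\{\frac{2(r^2J_2-dJ_1)}{J_1}-r^2T\Big\}-2(1-s)d.\tag{3.5}$$

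Let $w_j$ be the fraction of the integral $J_j(x)$ that comes from $\xi>L$. Since $1/\xi$ decreases, $w_1\le w_0$. The second inequality in (3.4), with $t=1$, gives
$$\frac{r^2J_2-dJ_1}{J_1}\le2(c+b_2)w_1\le2(c+b_2)w_0.$$
Also $\phi_1(x)\pi_L(1)\le\phi_1(x)r^{2b_2}\pi_L(r^2)=o(U)$, so (2.5) gives
$$r^2T\ge p-2-2c+2(c+b_1)w_0-o(1).$$
The expression in braces in (3.5) is thus at most
$$(2c+4b_2-2b_1)w_0-(p-2-2c)+o(1)\le-\gamma+o(1).$$
As $\gamma<2d$, it follows that $S(x)\le-(\gamma-o(1))T$. Hence there is an $R$ such that $S(x)<0$ whenever $|x|\ge R$, $L\ge R$ and $\rho\in\mathcal R$.

**The inner region.** Choose $N$ with $\rho\{|\mu|\le N,\ t\le N\}\ge1/2$ for all $\rho\in\mathcal R$. Let $\kappa>0$ be the minimum of $\phi_t(v)$ over $1\le t\le N$ and $|v|\le R+N$. We have $D\le K\pi(L)L^{-p/2}$, and $\pi_L(t)\ge\pi(L)L^{-c}$ for $t\le L$. Integrating (3.4) with respect to $\rho$ gives, for $|x|\le R$ and $L\ge N$,
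$$\Delta_Mm(x)\le\pi(L)\,(KL^{-p/2}-\kappa L^{-c}).$$
Since $c<p/2$, this is negative for all large $L$, and then $S(x)<0$. □

### 3.2 PROPER PRIORS FOR AN ARBITRARY $\nu$

We now let distant values of $\mu$ occur only together with large values of $\xi$. This removes every restriction on the distribution $\nu$.

**THEOREM 3.3.** *Suppose $2d>p+4$. Let $\nu$ be any probability measure on $\mathbb R^p$ and let $R>0$. Put $t(\mu)=1$ for $|\mu|\le R$, and $t(\mu)=(|\mu|+2)^2$ otherwise. There is an integrable regular $\pi$ such that, for all sufficiently large $L$, the proper second stage prior*
$$\mu\sim\nu,\qquad\pi(\xi|\mu)=\frac{\pi_L(\xi)\,1\{\xi\ge t(\mu)\}}{\int_{t(\mu)}^\infty\pi_L(u)\,du}\tag{3.6}$$
*makes $\delta^{HB}$ minimax and admissible.*

*Proof.* Fix $\varepsilon>0$ with $4\varepsilon<2d-p-4$. Choose $1<s_k\uparrow\infty$ with $\nu\{t(\mu)>s_k\}\le4^{-k}$, and then $\varepsilon_k\in(0,\varepsilon]$ with $s_k^{\varepsilon_k}\le2$. Define
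$$G(\xi)=\sum_{k\ge1}2^{-k}\xi^{-\varepsilon_k},\qquad\pi=-G'.$$
Then $\pi$ is a probability density on $[1,\infty)$. Since $\eta_\pi$ is a weighted average of the numbers $-1-\varepsilon_k$, we have $\pi\in\mathcal P(1,1+\varepsilon)$, and (3.2) holds. Moreover $G\ge2^{-k-1}$ on $[1,s_k]$, so
$$\int\frac{\nu(d\mu)}{G(t(\mu))}\le4+\sum_{k\ge1}2^{k+2}4^{-k}<\infty.\tag{3.7}$$

Let $G_L(t)=\int_t^\infty\pi_L\big/\int_1^\infty\pi_L$. The ratio $\pi_L/\pi$ is nondecreasing, so $G\le G_L\le1$. Let $\rho_L$ be the law of $(\mu,t(\mu))$ when $\mu$ has distribution proportional to $\nu(d\mu)/G_L(t(\mu))$. With $\rho=\rho_L$, the prior (3.1) is a constant multiple of (3.6).

The normalizing constant of $\rho_L$ is at least 1. Its $\mu$-marginal is therefore dominated by the finite measure in (3.7), and $\mathcal R=\{\rho_L:L>1\}$ is tight. If $|\mu-y|\le1$ and $|\mu|>R$, then $t(\mu)>|y|^2$. So the left side of (3.3) vanishes for $|y|>R+1$, and (3.3) holds with $A=(R+1)^p/\pi((R+1)^2)$.

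Theorem 3.1 now gives minimaxity for large $L$. The prior is proper and the Bayes risk is finite. By strict convexity of the loss, the Bayes rule is unique up to Lebesgue null sets, and so it is admissible. □

For the matched loss, letting $L\to\infty$ and then $R\to\infty$ recovers the Berger–Robert estimator with $\pi(\xi|\mu)\equiv1$, by (3.7) and dominated convergence. That estimator can therefore be approximated pointwise by proper Bayes minimax estimators having the same $\nu$.

For the matched loss the condition $p\ge5$ cannot be weakened. This is classical (Brown, 1971; Strawderman, 1972). We include a short proof for the present model.

**LEMMA 3.4.** *If $p\le4$ and $P$ is a probability measure, then $\delta^{HB}$ is not minimax.*

*Proof.* Suppose it is, and let $f(\theta)=E_\theta\log m(X)$. Since $S=2\Delta_M\log m+(\nabla\log m)^tM(\nabla\log m)$, Jensen's inequality gives
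$$4e^{-f/2}\Delta_Me^{f/2}=2\Delta_Mf+(\nabla f)^tM(\nabla f)\le E_\theta S(X)\le0.$$
After a linear change of variables, $e^{f/2}$ is positive and superharmonic. It is therefore constant if $p\le2$, and at least $K^{-1}|\theta|^{2-p}$ for $|\theta|\ge1$ if $p\ge3$. So $\int e^fd\theta=\infty$ when $p\le4$. But $e^{f(\theta)}\le E_\theta m(X)$, whose integral over $\theta$ is 1. □

## 4. INDEPENDENT HYPERPARAMETERS

In this section $P=\nu\times\Pi$, where $\nu$ is a probability measure and $\Pi$ has regular tail $\pi$. Condition (3.3) becomes
$$\nu(B(y,1))=O\big(|y|^{-p}\pi(|y|^2)\big)\qquad\text{as }|y|\to\infty.\tag{4.1}$$

Write $\langle v\rangle=(1+|v|^2)^{1/2}$. Bounded values of $\xi$ make an exponentially small contribution to $J_j(v)$ as $|v|\to\infty$. For $p\ge3$, (2.6) with $f=\pi$ and $c=0$ therefore gives
$$J_j(v)\asymp\langle v\rangle^{2-p-2j}\pi(\langle v\rangle^2),\qquad j=0,1,2.\tag{4.2}$$
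We put $T=(J_1*\nu)/m$, the posterior mean of $1/\xi$.

### 4.1 NECESSITY OF THE TAIL CONDITION

The next theorem assumes that $\nu$ is carried by a hyperplane. This is so whenever $\mu$ follows a regression model with fewer than $p$ coefficients.

**THEOREM 4.1.** *Let $d=p\ge3$, let $\nu$ be carried by a hyperplane, and let $\Pi$ have regular tail $\pi$. If $\delta^{HB}$ is minimax, then (4.1) holds.*

*Proof.* Condition (4.1) is invariant under rigid motions, so take the hyperplane to be $H=\{x_p=0\}$. Any unit ball meets $H$ inside the unit ball about the projection of its center. It is thus enough to consider $y\in H$ with $r=|y|$ large.

Let $\nu_1$ be the restriction of $\nu$ to $B(y,r/2)$, and put
$$\nu_2=\nu-\nu_1,\qquad m_i=J_0*\nu_i,\qquad q=m_1/m.$$
We examine the risk at the points $\theta_z=y+ze_p$, where $e_p$ is the last coordinate vector. No constant below depends on $y$.

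By (2.3) and (4.2), $\log J_0$ and $\log J_1$ are Lipschitz. Consequently, for all $x$ and $h$,
$$e^{-K|h|}T(x)\le T(x+h)\le e^{K|h|}T(x),\qquad q(x+h)\le e^{K|h|}q(x).\tag{4.3}$$

**Step 1: the Laplacian term.** By (2.4), $\Delta J_0$ is at least $2b_1J_1$ minus an exponentially small term. Hence there is a $z_0$ such that $\Delta J_0(v)\ge b_1J_1(v)$ for $|v|\ge z_0$. Also $\Delta J_0\ge-pJ_1$ everywhere. Since $\nu$ is carried by $H$,
$$\frac{\Delta m(x)}{m(x)}\ge b_1T(x)-(b_1+p)T(x)\,1\{x_p<z_0\}.$$
With $Z\sim\mathcal N_p(0,\Sigma)$, (4.3) gives
$$E_{\theta_z}\frac{\Delta m}{m}\ge T(\theta_z)\Big\{b_1Ee^{-K|Z|}-(b_1+p)E\big[e^{K|Z|};\,Z_p<z_0-z\big]\Big\}.$$
So there are $z_1,\kappa>0$ such that the left side is at least $\kappa T(\theta_z)$ for all $z\ge z_1$.

**Step 2: the gradient term.** By the Cauchy–Schwarz inequality and the bound $|v|^2J_1\le KJ_0$, we have $|\nabla m_1|^2\le K(J_1*\nu)m_1$. That is,
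$$|\nabla m_1|^2/m^2\le KTq.$$
Now let $x=\theta_z+h$ and $v=x-\mu$, where $\mu\in H\setminus B(y,r/2)$. Then $r/2\le|v|+|h|\le2\langle v\rangle\langle h\rangle$. Since $|\nabla J_0|\le KJ_0/\langle v\rangle$,
$$|\nabla m_2(x)|/m(x)\le K\langle h\rangle/r.$$
These bounds and (4.3) give, for a constant $K_1\ge\kappa$,
$$E_{\theta_z}|\nabla\log m|^2\le K_1\{r^{-2}+T(\theta_z)q(\theta_z)\}.$$
Minimaxity and Step 1 now yield $2\kappa T\le K_1(r^{-2}+Tq)$ at $\theta_z$, for $z\ge z_1$. With $q_0=\kappa/K_1\le1$, we conclude that
$$z\ge z_1\ \text{ and }\ q(\theta_z)\le q_0\quad\Longrightarrow\quad T(\theta_z)\le\frac1{q_0r^2}.\tag{4.4}$$

**Step 3: descent toward $H$.** Let $z_2=q_0r/2$. By (4.2),
$$q(\theta_{z_2})\le\frac{\nu\{|\mu|\ge r/2\}\,J_0(z_2)}{\nu\{|\mu|\le r\}\,J_0(3r)}\longrightarrow0\qquad\text{as }r\to\infty.$$
Take $r$ so large that $z_2>z_1$ and $q(\theta_{z_2})\le q_0/4$. By (2.3),
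$$\frac{d}{dz}q(\theta_z)=-z\frac{J_1*\nu_1}{m}+zqT\ge-zT(\theta_z).$$
Suppose that $z\in[z_1,z_2]$ and that $q(\theta_u)\le q_0$ for all $u\in[z,z_2]$. Then (4.4) gives
$$q(\theta_z)\le\frac{q_0}4+\int_0^{z_2}\frac{u\,du}{q_0r^2}=\frac{3q_0}8.$$
By continuity, $q(\theta_z)$ can never reach $q_0$ as $z$ decreases from $z_2$ to $z_1$. Hence $q(\theta_{z_1})\le3q_0/8<1/2$, and so $m(\theta_{z_1})\le2m_2(\theta_{z_1})\le2J_0(r/2)$. Finally, by (4.4) and (4.2),
$$J_1(z_1+1)\,\nu(B(y,1))\le T(\theta_{z_1})m(\theta_{z_1})\le\frac{2J_0(r/2)}{q_0r^2}\le Kr^{-p}\pi(r^2).\qquad\square$$

In particular, for the matched loss no fixed $\Pi$ with a regular tail gives minimaxity for all $\nu$.

### 4.2 TWO EXACT CRITERIA

**THEOREM 4.2.** *Let $d=p\ge3$ and $b>0$. Suppose $\nu$ is carried by a hyperplane and is not a point mass. The following are equivalent.*

(a) *$\delta^{HB}$ is minimax for some $\Pi$ with tail $\xi^{-b}$.*

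(b) *$\delta^{HB}$ is minimax for $\Pi(d\xi)=\min\{1,(L/\xi)^b\}\,d\xi$, for all sufficiently large $L$.*

(c) *$b<(p-2)/2$ and $\nu(B(y,1))=O(|y|^{-p-2b})$.*

*Proof.* Theorem 3.1 with $b_1=b_2=b$ shows that (c) implies (b), and (b) clearly implies (a). In view of Theorem 4.1, it remains to show that (a) fails when $b\ge(p-2)/2$.

Let $a=p-2+2b$, so that $4b\ge a$. The exponentially small terms in (2.4) and (2.5) are negligible against any power, so
$$\Delta J_0=\{2b+O(\langle v\rangle^{-3})\}J_1,\qquad|v|^2J_1=\{a+O(\langle v\rangle^{-3})\}J_0.\tag{4.5}$$
Again let the hyperplane be $\{x_p=0\}$, and take $x\in B(ze_p,z/2)$ with $z$ large. Then $|x-\mu|\ge z/2$ on the support of $\nu$, and $|x-\mu|\le3z$ when $|\mu|\le z$. By (4.2), $T(x)\asymp z^{-2}$, and the probability measure $\tilde\nu(d\mu)\propto J_1(x-\mu)\nu(d\mu)$ dominates $K^{-1}\nu$ on $B(0,z)$. As $\nu$ is not a point mass,
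$$V\equiv\tfrac12\iint|\mu-\mu'|^2\,\tilde\nu(d\mu)\tilde\nu(d\mu')\ge K^{-1}.$$
Now $\nabla\log m=-T\int(x-\mu)\,d\tilde\nu$, so (4.5) gives
$$|\nabla\log m|^2=T^2\Big\{\int|x-\mu|^2d\tilde\nu-V\Big\}=\{a+O(z^{-3})\}T-T^2V.$$
It follows that, throughout the ball,
$$S(x)=\{4b-a+O(z^{-3})\}T+T^2V\ge K^{-1}z^{-4}.$$
By Lemma 2.1, the complement of the ball contributes $o(z^{-4})$ to $E_{ze_p}S(X)$. This expectation is therefore positive for large $z$. □

To decide when $\Pi$ can be proper, put $\omega(r)=\sup_{|y|\ge r}\nu(B(y,1))$ and consider the test
$$\int_1^\infty r^{p+1}\omega(r)\,dr<\infty.\tag{4.6}$$
It holds, for instance, whenever $\int|\mu|^{p+2}d\nu<\infty$.

**THEOREM 4.3.** (a) *If $2d>p+4$ and (4.6) holds, there is a probability measure $\Pi$ with a regular tail for which $\delta^{HB}$ is minimax and admissible.*

(b) *If $d=p$ and $\nu$ is carried by a hyperplane, such a $\Pi$ exists if and only if $p\ge5$ and (4.6) holds.*

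*Proof.* (a) Choose $\varepsilon\in(0,1)$ with $6\varepsilon<2d-p-4$. Let $\psi(u)=1/(u^\varepsilon+u^{-\varepsilon})$, and define
$$\pi(\xi)=\xi^{-1-\varepsilon}+\xi^{-1}\int_1^\infty\psi(\xi/s^2)\,s^{p+1}\omega(s)\,ds.$$
Since $|u\psi'/\psi|\le\varepsilon$, we have $\pi\in\mathcal P(1-\varepsilon,1+\varepsilon)$, and (3.2) holds. Since $\int_0^\infty\psi(u)\,du/u<\infty$, (4.6) makes $\pi$ integrable.

For $r\ge2$, restricting the integral to $r/2\le s\le r$ gives $\pi(r^2)\ge K^{-1}r^p\omega(r)$. So (4.1) holds, and Theorem 3.1 applies with $\Pi(d\xi)\propto\pi_L(\xi)d\xi$ for large $L$. Admissibility follows as in Theorem 3.3.

(b) Sufficiency is (a). Conversely, Lemma 3.4 gives $p\ge5$. Theorem 4.1 then gives $\omega(r)\le Kr^{-p}\pi(r^2)$, because the right side decreases in $r$. The integral in (4.6) is thus at most $K\int_1^\infty r\pi(r^2)\,dr$, which is finite since $\Pi$ is proper. □

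We have not determined the exact condition when $\Pi$ has an irregular tail, when $\nu$ lies in no hyperplane, or when $d<p$.

### 4.3 UNIFORM PRIORS ON CONVEX SETS

When the opinion about $\mu$ is uniform on a convex set, no level $L$ is needed. We use the following case of the theorem of Borell (1975) and Brascamp and Lieb (1976).

*Let $\Omega\subset\mathbb R^\ell$ be compact and convex with nonempty interior, let $F$ be positive, continuous and convex on $\mathbb R^p\times\Omega$, and let $a>\ell$. Then*
$$x\mapsto\Big\{\int_\Omega F(x,u)^{-a}\,du\Big\}^{-1/(a-\ell)}\quad\text{is convex.}\tag{4.7}$$

**THEOREM 4.4.** *Let $d=p$, $1\le\ell\le p-3$ and $b>0$, and let $\Pi(d\xi)=\xi^{-b}d\xi$ on $[1,\infty)$. Then $\delta^{HB}$ is minimax for the uniform distribution $\nu$ on every compact convex set of dimension $\ell$ if and only if*
$$b\le\frac{p-\ell-2}{2}.\tag{4.8}$$

*Proof.* Put $a=p-2+2b$ and $k=a-\ell$, so that (4.8) reads $4b\le k$. With $r=|v|$, (2.4) and (2.5) become
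$$r^2J_2=(a+2)J_1-2\phi_1,\qquad r^2J_1=aJ_0-2\phi_1.\tag{4.9}$$
Since $J_2\le J_1$, these imply $(a+2)J_1\le aJ_0$. The radial derivatives of $J_0$ are $J_0'=-rJ_1$ and $J_0''=(a+1)J_1-2\phi_1$. Hence
$$(1+a^{-1})(J_0')^2-J_0J_0''=2\phi_1\{J_0-(1+a^{-1})J_1\}\ge0.$$
So $J_0^{-1/a}$ is convex and increasing in $r$, and therefore convex in $v$. By (4.7), $m^{-1/k}$ is convex. With $g=\nabla\log m$, this says that
$$\nabla^2m/m\le(1+k^{-1})gg^t.\tag{4.10}$$

Fix $x$. As $\mu$ ranges over the support of $\nu$, the vectors $x-\mu$ span a space of dimension at most $\ell+1$. Choose $p-\ell-1$ orthonormal vectors $u$ perpendicular to that space. By (2.3), each satisfies $u^t(\nabla^2m)u/m=-T$. Complete them to an orthonormal basis, and use (4.10) in the remaining directions. This gives
$$\Delta m/m\le(1+k^{-1})|g|^2-(p-\ell-1)T.$$
On the other hand, (4.9) gives
$$\Delta m/m\le2bT.$$
Add these inequalities with weights $2b$ and $p-\ell-1$, whose sum is $k+1$. The terms in $T$ cancel, leaving $\Delta m/m\le(2b/k)|g|^2$. Thus
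$$S\le(4b/k-1)|g|^2,$$
which proves sufficiency.

Now suppose $4b>k$. Let $H$ be an $\ell$-dimensional subspace, and let $\nu$ be Lebesgue measure on $H\cap B(0,N)$; normalization does not affect $S$. By (4.2), $|S|$ is bounded uniformly in $x$ and $N$. As $N\to\infty$, dominated convergence shows that $S$ tends pointwise to the function $S_\infty$ belonging to Lebesgue measure on $H$.

The limiting marginal is the $(p-\ell)$-dimensional kernel $J_0$, evaluated at the component $x^\perp$ of $x$ orthogonal to $H$. Applying (4.9) in that dimension gives
$$S_\infty(x)=\frac{k(4b-k)+o(1)}{|x^\perp|^2}\qquad\text{as }|x^\perp|\to\infty.$$
So $E_\theta S_\infty(X)>0$ for some $\theta$ far from $H$. By bounded convergence, $E_\theta S(X)>0$ for all large $N$. □

For $p-\ell\ge5$, the exponents $1<b\le(p-\ell-2)/2$ give explicit proper Bayes minimax estimators.

**Example 1 (continued).** Take $p=7$, as in the IQ example of Berger and Robert. Here $\nu$ is carried by a line.

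If $\beta$ is normal, Theorem 4.2 shows that the proper prior proportional to $\min\{1,(L/\xi)^b\}$ gives minimaxity for $1<b<5/2$ and large $L$. No $L$ works when $b\ge5/2$.

If $\beta$ is uniform on an interval of any length, Theorem 4.4 shows that the proper prior $(b-1)\xi^{-b}$ gives minimaxity for $1<b\le2$.

If $\beta$ has a $t$ distribution with $\alpha$ degrees of freedom, then $\omega(r)\asymp r^{-\alpha-1}$. By Theorem 4.3, an independent proper prior with a regular tail can give minimaxity exactly when $\alpha>p+1=8$. When $\alpha\le6$, Theorem 4.1 excludes every independent prior with a regular tail, proper or not. The dependent prior (3.6), however, is available even when $\beta$ is Cauchy.

Finally, for $Q=\operatorname{diag}\{1,\dots,1,\lambda\}$ with $\lambda\ge1$, we have $d=1+6/\lambda$. Theorems 3.3 and 4.3(a) then apply for all $\lambda<4/3$. □

## APPENDIX

*Proof of Lemma 3.2.* Let $r\ge4$, and write $\nabla^k$ for the array of derivatives of order $k$. For $0\le k\le3$,
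$$\|\nabla^k\phi_\xi(v)\|\le K\xi^{-k/2}\phi_{2\xi}(v).\tag{A1}$$
If $|v|\ge r/4$ or $\xi\ge r^2/4$, then also
$$\xi^{-k/2}\phi_{2\xi}(v)\le K\xi^{-(p+k)/2}e^{-r^2/(64\xi)}.\tag{A2}$$
By (2.6), the integral of the right side of (A2) against $\pi_L$ is $O(Ur^{-k})$. Its integral over $\xi\le r$ is $o(Ur^{-k})$.

We split the integral $m(x)=\int F_t(x-\mu)\,d\rho$ over the disjoint sets
$$E_1=\{|\mu|\le\sqrt r,\ t\le r\},\qquad E_2=\{|x-\mu|\le r/4,\ t\le r^2/4\},$$
and the remainder $E_3$. By tightness, $\rho(E_1)\to1$ uniformly on $\mathcal R$.

**The set $E_1$.** The segment from $x$ to $x-\mu$ stays at distance at least $r/2$ from the origin. For $k\le2$, the mean value theorem, (A1) and (A2) give
$$\|\nabla^kF_t(x-\mu)-\nabla^kF_t(x)\|\le K\sqrt r\,Ur^{-k-1}.$$
Since $t\le r$, we also have $\|\nabla^kF_t(x)-\nabla^kJ_0(x)\|=o(Ur^{-k})$. So $E_1$ contributes $\nabla^kJ_0(x)+o(Ur^{-k})$ to $\nabla^km(x)$.

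**The set $E_3$.** Here either $|x-\mu|>r/4$, or every $\xi$ in the integral $F_t$ exceeds $r^2/4$. By (A1) and (A2), the contribution to $\nabla^km(x)$ has norm at most $K\rho(E_3)Ur^{-k}=o(Ur^{-k})$.

**The set $E_2$.** Let $\nu_*$ be the $\mu$-marginal of the restriction of $\rho$ to $E_2$. If $\nu_*(B(y,1))>0$, then $|y|\ge3r/4-1\ge r/2$, and so $t\le|y|^2$ on $E_2$. Hence (3.3) and the regularity of $\pi$ give
$$\nu_*(B(y,1))\le Kr^{-p}\pi(r^2)\qquad\text{for all }y.$$
For $\xi\ge1$ and $|h|\le1$ we have $\phi_\xi(v)\le K\phi_{2\xi}(v+h)$. Averaging over $h$ and applying Fubini's theorem, we obtain, for all $\xi\ge1$,
$$\int\phi_\xi(x-\mu)\,\nu_*(d\mu)\le K\int\phi_{2\xi}(x-y)\,\nu_*(B(y,1))\,dy\le Kr^{-p}\pi(r^2).\tag{A3}$$

Define
$$I_k=\iint\xi^{-k/2}\phi_{2\xi}(x-\mu)\,\pi_L(\xi)\,d\xi\,\nu_*(d\mu),$$
where $\xi$ ranges over $[1,\infty)$ for $k=0,1$, and over $[L,\infty)$ for $k=2$. By (A1), the contributions of $E_2$ to $m$ and $\nabla m$ have norms at most $KI_0$ and $KI_1$. By (3.4), its contribution to $\Delta_Mm$ is bounded above by $KI_2$. It remains to show that $I_k=o(Ur^{-k})$.

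By (A2), the range $\xi>r^2$ contributes at most $K\rho(E_2)Ur^{-k}=o(Ur^{-k})$.

For the range $\xi\le r^2$, put $s=\min(r^2,L)$. From (2.2),
$$\max_{[1,r^2]}\pi_L=\pi_L(s),\qquad\pi(r^2)\pi_L(s)=\pi_L(r^2)\pi(s).$$
For $k=0,1$, (A3) therefore bounds the contribution by
$$Kr^{-p}\pi(r^2)\,r^{2-k}\pi_L(s)=KUr^{-k}\pi(s).$$
For $k=2$ there is no contribution unless $L<r^2$. In that case (A3) bounds it by
$$Kr^{-p}\pi(r^2)\int_L^\infty\frac{\pi(\xi)}{\xi}\,d\xi\le\frac{K}{b_1}\,r^{-p}\pi(r^2)\pi(L)=\frac K{b_1}\,Ur^{-2}\pi(s).$$
Since $\pi(s)\to0$ as $\min(r,L)\to\infty$, the lemma follows. □
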